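\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\allowdisplaybreaks[4]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\def\bE{\mathbb E}\def\bP{\mathbb P}\def\bR{\mathbb R}
\def\cA{\mathcal A}\def\cB{\mathcal B}\def\cE{\mathcal E}\def\cF{\mathcal F}
\def\cG{\mathcal G}\def\cN{\mathcal N}\def\cR{\mathcal R}
\def\hG{\widehat G}\def\tr{\mathrm{tr}}\def\Reg{\mathrm{Reg}}\def\one{\mathbf 1}

\title{\LARGE \bf Learning the Optimal Feedforward for Linear Quadratic Tracking\\ before the Plant Can Be Identified}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data-enabled policy optimization for linear quadratic tracking (LQT) converges to the least-squares certainty-equivalent policy and needs more samples than the plant has states. We show that the feedforward term can be learned much sooner, and we determine how soon. The plant has $n$ states, $2\le m\le n$ inputs, and Gaussian noise of covariance at most $\sigma^2I$, where $\sigma^2\ge\log(en)/\sqrt n$. A stabilizing gain is given and kept fixed, and norms and the stability margin are bounded independently of the dimensions. For a bounded setpoint, the minimax excess cost of a feedforward learned from $T$ offline samples is of order $\min\{1,\sigma^2m^2/T+\sigma^4nm^3/T^2\}$. Online data improve $m^3$ to $m^2$. The minimax regret against the best feedforward is of order $\min\{T,m[\sigma^2T+\sigma^4n\log(e+T/(m\sigma^2\sqrt n))]^{1/2}\}$. For bounded time-varying references with preview, it is $\min\{T,m(\sigma^2T+\sigma^4mn)^{1/2}\}$ up to logarithmic factors. Thus, for fixed $m$, $\sigma$ and a fixed small error, order $\sqrt n$ samples are necessary and sufficient. Offline least-squares certainty equivalence needs order $n$, and so does any estimate of the optimal steady state.
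\end{abstract}

\section{Introduction}
Direct data-driven control designs a controller from measurements without first estimating a model \cite{depersis}. A basic question about it is whether a good controller can be learned from fewer data than a good model. For the linear quadratic regulator (LQR), the known answers are mostly negative. Noise-free data that determine the optimal gain also determine the plant, except in a degenerate case \cite{waarde}. With noise, certainty equivalence is locally minimax optimal for large samples \cite{wagenmaker}, and it attains the optimal regret $\widetilde\Theta(m\sqrt{nT})$ \cite{simfoster}. Further statistical limits are studied in \cite{ziemann,he}. The dependence on $n$ can be removed if the noise spectrum decays \cite{perdomo}, but this excludes noise of comparable size in all states.

Data-enabled policy optimization (DeePO) \cite{deepo} is a direct method based on sample covariances. Kang, Zhao and You \cite{source} extended it to linear quadratic tracking (LQT) of a setpoint and proved that it converges linearly to the certainty-equivalent policy. They named online data and time-varying references as the next steps, and these were treated in \cite{kangyou}. Both works assume persistently exciting data, which requires $T\ge n+m$, and both take the indirect solution as their target.

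An LQT policy also has a feedforward term, which selects the operating point. This term depends on the plant only through a few inner products of its responses. Inner products of long vectors can be estimated when the vectors themselves cannot, so the indirect solution need not be the right target.

In this work, we determine the statistical cost of learning the feedforward for a given stabilizing gain. Under Assumption \ref{ass}, our contributions are as follows.
\begin{itemize}
\item For setpoints, we find the minimax excess cost with offline data, the minimax excess cost with online data, and the minimax regret against the best feedforward. The upper and lower bounds match up to constants, jointly in $n,m,\sigma,T$, including a logarithm in the regret. Online data can save a factor $\sqrt m$ in samples.
\item For arbitrary bounded references with preview, we give a direct adaptive law whose regret is minimax optimal up to logarithmic factors. In both regret bounds, $n$ does not multiply $\sqrt T$.
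\item We separate tracking from identification. If $m,\sigma$ are fixed and $\sqrt n\ll T\ll n$, the learned policy brings the mean state arbitrarily close to the optimal steady state. Yet in the worst case no method can estimate that state, and offline least-squares certainty equivalence fails even when $A$ is known.
\end{itemize}

Our algorithms combine classical ideas. Correlating separate experiments underlies iterative feedback tuning \cite{ift} and split-sample instrumental variables \cite{angrist}. Integral action through a measured steady-state gain appears in tuning regulators \cite{davison} and feedback optimization \cite{colombino}. The time-varying law joins adjoint LMS \cite{wan} with the online Newton step \cite{hazan,simchowitz}. Square-root thresholds are familiar from signal detection \cite{ingster} and from inference with many weak instruments \cite{chao,mikusheva}. The $n$-free terms of our lower bounds are of a known type \cite{shamir,memoryless}, and bounding information by regret follows \cite{ziemann}. We are not aware of earlier work that gives the joint rates. Their main ingredient is an information bound for adaptively chosen inputs after the plant has been integrated out (Lemma \ref{lem:info}).

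Section II formulates the problem. Section III presents the algorithms and their guarantees. Section IV proves the lower bounds and the separation, and Section V concludes.

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\|X\|_{L^j}=(\bE\|X\|^j)^{1/j}$, and $e_i$ for the unit vectors. The positive constants $c,C$ depend only on $\kappa$ in Assumption \ref{ass} and may change between occurrences.

\section{Data-driven formulation of the feedforward problem}
In this section, we split the LQT cost into a regulation part and a tracking part, and then state the learning problems.

\subsection{The model-based LQT problem}
Consider
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad u_t=Kx_t+v_t,\qquad x_0=0,
\end{equation}
where $x_t\in\bR^n$, $u_t\in\bR^m$, the $w_t\sim\cN(0,W)$ are independent, and $v_t$ is the feedforward. The stage cost is $(x_t-r_t)^\top Q(x_t-r_t)+u_t^\top Ru_t$ for a deterministic reference $r_t$. The setpoint case is $r_t\equiv\delta$. Put $A_K=A+BK$.

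\begin{assumption}\label{ass}
For a fixed $\kappa\ge20$ and $\rho=1-1/\kappa$,
\[
\|B\|,\|K\|\le\kappa,\quad \kappa^{-1}I\preceq Q,R\preceq\kappa I,\quad \|A_K^k\|\le\kappa\rho^k\ (k\ge0),\quad W\preceq\sigma^2I,\quad\|r_t\|\le1 .
\]
Moreover, $2\le m\le n$ and $\omega:=\sigma^2\sqrt n\ge\log(en)$.
\end{assumption}

The last condition holds for any fixed $\sigma>0$ and large $n$. The designer knows $K,Q,R,\kappa,\sigma$, the horizon $T\ge1$ and the reference, but not $A,B,W$.

Let $y_t=[Q^{1/2}x_t;R^{1/2}u_t]$ and $d_t=[Q^{1/2}r_t;0]$, so that the stage cost is $\|y_t-d_t\|^2$. With $C_K=[Q^{1/2};R^{1/2}K]$ and $v_t=0$ for $t<0$,
\begin{equation}\label{eq:io}
y_t=\sum_{k\ge0}G_kv_{t-k}+\zeta_t,\qquad \zeta_t=\sum_{k=1}^tC_KA_K^{k-1}w_{t-k},
\end{equation}
where $G_0=[0;R^{1/2}]$ and $G_k=C_KA_K^{k-1}B$ for $k\ge1$. Clearly $\|G_k\|\le C\rho^k$. By Young's convolution inequality, the stacked vector $(\zeta_t)_t$ has covariance at most $C\sigma^2I$. The same holds for the part of it driven by any fixed subset of the $w_s$.

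The matrix $[-KQ^{-1/2}\ \ R^{-1/2}]$ maps $G_0$ to $I$ and every other $G_k$ to $0$. Hence, with $\mu=1/(\kappa^3+\kappa)$, every bounded real or complex sequence $v$ satisfies
\begin{equation}\label{eq:coer}
\Big\|\sum_{k\ge0}G_kv_{t-k}\Big\|^2\ge\mu\|v_t\|^2 .
\end{equation}
In particular, $G=\sum_kG_k$ satisfies $\mu I\preceq G^\top G\preceq LI$ for some $L\ge2\mu$ that depends only on $\kappa$.

For a setpoint, write $d_t\equiv d$. The policy $u_t=Kx_t+l$ has average cost $J(K,l)=\tr(P_KW)+\|Gl-d\|^2$, where $P_K=C_K^\top C_K+A_K^\top P_KA_K$. The best feedforward is $l^*=(G^\top G)^{-1}G^\top d$, and $\|l^*\|\le b:=\sqrt{\kappa/\mu}$. Define the \emph{tracking gap}
\[
\cE(l)=J(K,l)-J(K,l^*)=\|G(l-l^*)\|^2 .
\]

\begin{lemma}[Cost decomposition]\label{lem:cost}
Let $J^*$ be the optimal LQT cost over all stabilizing gains and all feedforwards. The mean steady state $(x^*,u^*)$ under $(K,l^*)$ is that of the optimal LQT policy, and
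\[
\cE(l)\le J(K,l)-J^*\le\cE(l)+Cm\sigma^2 .
\]
\end{lemma}

All lemmas are proved in the Appendix. By Lemma \ref{lem:cost}, $\cE(l)$ is the weighted squared distance to the optimal operating point. Retuning $K$ can save at most $Cm\sigma^2$ more, which is small if the setpoint is large compared with the noise in one coordinate.

\subsection{Offline and online learning}
An \emph{experiment} applies $v_0,\dots,v_{T-1}$ subject to $\sum_t\|v_t\|^2\le b^2T$, observes the states, and returns $\hat l$. It is \emph{offline} if the $v_t$ are chosen, possibly at random, before any measurement. It is \emph{online} if they may depend causally on the data. For a causal controller, we also define
\[
\Reg_T=\bE\sum_{t=0}^T\|y_t-d_t\|^2-\min_{v}\ \bE\sum_{t=0}^T\|y_t^{v}-d_t\|^2 .
\]
The minimum is over deterministic feedforward sequences $v$ chosen with knowledge of the plant, and $y^v$ is the resulting output. No energy constraint is imposed for regret. We will show that the minimax rates are
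\begin{gather*}
\Phi_{\rm off}=\min\Big\{1,\frac{\sigma^2m^2}{T}+\frac{\omega^2m^3}{T^2}\Big\},\qquad
\Phi_{\rm on}=\min\Big\{1,\frac{\sigma^2m^2}{T}+\frac{\omega^2m^2}{T^2}\Big\},\\
\Psi_p=\min\Big\{T,\ m\sqrt{\sigma^2T+p\,\omega^2\lambda_p}\Big\},\qquad \lambda_p=\log\Big(e+\frac{T}{m\omega\sqrt p}\Big).
\end{gather*}
Here $\Psi_1$ is the regret rate for setpoints. For time-varying references the rate is $\Psi_m$, up to logarithmic factors.

\section{Direct data-driven learning of the feedforward}
In this section, we use measured responses to evaluate the policy gradient $2G^\top(Gl-d)$. They serve as instruments, and their error may be far larger than $G$ itself.

\subsection{Step responses as instruments}
Let $N_0=\lceil\kappa\log n\rceil\le C\omega$. A \emph{dwell of size $N\ge N_0$ at $l$} holds $v_t=l$ for $2N$ steps and records the average $\bar y$ of the last $N$ outputs. Its starting time is deterministic, while $l$ may depend on the past. A \emph{step test of size $h$} consists of dwells of size $h$ at $e_1,\dots,e_m$. Its averages form the columns of a matrix $\hG$. In the next two lemmas, all feedforward values have norm at most $b$.

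\begin{lemma}[Dwell]\label{lem:dwell}
We have $\bar y=Gl+z+\epsilon$, where $\|\epsilon\|_{L^4}^2\le C\sigma^2/N$. The vector $z$ is a fixed linear function of the noise during the dwell, and its covariance is at most $(C\sigma^2/N)I$.
\end{lemma}

\begin{lemma}[Instrument]\label{lem:inst}
Let $\hG$ come from a step test of size $h$. Let the columns of $Y$ be the errors $\bar y-Gl$ of at most $m$ later dwells of size $N$. Then
\[
\bE\sup_{\|l\|\le b}\|(\hG-G)^\top(Gl-d)\|^2\le\frac{C\sigma^2m}{h},\qquad
\bE\|\hG^\top Y\|^2\le\frac{Cm}{N}\Big(\sigma^2+\frac{\omega^2}{h}\Big).
\]
\end{lemma}

The first bound does not involve $n$, although $\|\hG-G\|^2$ can be of order $\sigma^2n/h$.

\subsection{The offline algorithm}
Let $h=\lfloor T/(4m)\rfloor$. If $h<N_0$, return $\hat l=0$. Otherwise, run two step tests of size $h$ and return
\begin{equation}\label{eq:off}
\hat l\in\arg\min_{\|l\|\le b}\|\hG_1^\top(\hG_2l-d)\| .
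\end{equation}

\begin{theorem}\label{thm:off}
Under Assumption \ref{ass}, for every setpoint, this offline experiment satisfies $\bE\,\cE(\hat l)\le C\Phi_{\rm off}$.
\end{theorem}

\begin{proof}
Always $\cE(\hat l)\le4Lb^2$. This settles the case $h<N_0$, since then $T\le Cm\omega$ and $\Phi_{\rm off}\ge\Phi_{\rm on}\ge c$. Otherwise, let $\Delta$ be the supremum over $\|l\|\le b$ of the norm of
\[
\hG_1^\top(\hG_2l-d)-G^\top G(l-l^*)=\hG_1^\top(\hG_2-G)l+(\hG_1-G)^\top(Gl-d).
\]
The objective in \eqref{eq:off} is at most $\Delta$ at $l^*$, and hence at $\hat l$. Therefore $\mu\|\hat l-l^*\|\le2\Delta$. Lemma \ref{lem:inst} gives $\bE\Delta^2\le C(\sigma^2m/h+\omega^2m/h^2)$, and $h\ge T/(8m)$.
\end{proof}

\subsection{The online algorithm}
Run one step test of size $h\ge N_0$. Put $q=(1-\mu/L)^{-1}$, $N_j=\lceil q^jN_0\rceil$ and $l^0=0$. For $j=0,1,\dots$, perform a dwell of size $N_j$ at $l^j$ and update
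\begin{equation}\label{eq:on}
l^{j+1}=\Pi\big(l^j-L^{-1}\hG^\top(\bar y^j-d)\big),
\end{equation}
where $\Pi$ projects onto the ball of radius $b$.

To analyze the regret, set $r_t=r_0$ for $t<0$. On two-sided sequences, define $(\cG v)_t=\sum_kG_kv_{t-k}$ and $(\cG^\top y)_t=\sum_kG_k^\top y_{t+k}$.

\begin{lemma}[Regret decomposition]\label{lem:reg}
The operator $\cG^\top\cG$ has an inverse $g\mapsto(\sum_{k\in\mathbb Z}S_kg_{t+k})_t$ with $\|S_k\|\le Ce^{-c|k|}$. Let $v^*=(\cG^\top\cG)^{-1}\cG^\top d$, which equals $l^*$ for a setpoint. Suppose that $\|v_t\|\le C$ and that $v_t$ is a function of $\{w_s:s<t-a_t\}$, with deterministic $a_t\in[0,\infty]$. Then
\[
\Reg_T\le C+C\sum_{t=0}^T\big(\bE\|v_t-v_t^*\|^2+\sigma\sqrt m\,\rho^{a_t}\big).
\]
\end{lemma}

\begin{theorem}\label{thm:on}
Under Assumption \ref{ass}, the following hold for every setpoint.

(a) Take $h=\lfloor T/(4m)\rfloor$ and return the last iterate computed by time $T$, or $0$ if $h<N_0$. Then $\bE\,\cE(\hat l)\le C\Phi_{\rm on}$.

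(b) Take $h=N_0+\lceil(\sigma^2T+\omega^2\lambda_1)^{1/2}\rceil$, and use $v\equiv0$ instead if $2mh>T$. Then $\Reg_T\le C\Psi_1$.
\end{theorem}

\begin{proof}
We have
\[
\hG^\top(\bar y^j-d)=G^\top G(l^j-l^*)+(\hG-G)^\top(Gl^j-d)+\hG^\top(\bar y^j-Gl^j).
\]
The projection is nonexpansive and $\|I-G^\top G/L\|\le1/q$. Thus Lemma \ref{lem:inst} yields
\[
\|l^{j+1}-l^*\|_{L^2}\le q^{-1}\|l^j-l^*\|_{L^2}+C\Delta_j,\qquad \Delta_j^2=\frac{\sigma^2m}{h}+\frac m{N_j}\Big(\sigma^2+\frac{\omega^2}h\Big).
\]
Since $\Delta_i\le\sqrt2\,q^{(j-i)/2}\Delta_j$ for $i\le j$, summing a geometric series gives
\begin{equation}\label{eq:iter}
\bE\|l^j-l^*\|^2\le C\big(N_0^2/N_j^2+\Delta_j^2\big).
\end{equation}

(a) The case $h<N_0$ is as in Theorem \ref{thm:off}. Otherwise, the step test takes at most $T/2$ steps, so the returned iterate has $N_j\ge cT$. Insert this, $h\ge T/(8m)$ and $N_0\le C\omega$ into \eqref{eq:iter}.

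(b) Note that $\min\{T,mh\}\le C\Psi_1$. The choice $v\equiv0$ has regret at most $\kappa(T+1)$, which settles the case $2mh>T$. Otherwise, we apply Lemma \ref{lem:reg}. The step test and the dwells with $N_j\le mh$ last at most $Cmh$ steps in total. There are at most $C\lambda_1$ other dwells, since $h\ge\omega$. By \eqref{eq:iter}, they contribute at most
\[
C\Big(N_0+\frac mh(\sigma^2T+\omega^2\lambda_1)\Big)\le Cmh .
\]
Finally, take $a_t=\infty$ during the step test, and afterwards let $a_t$ be the time since the current dwell began. Then $\sigma\sqrt m\sum_t\rho^{a_t}\le C\sigma\sqrt m\log(eT)\le Cmh$.
\end{proof}

\subsection{Time-varying references}
Let $H=\lceil C_0\log(enT)\rceil$ for a large constant $C_0=C_0(\kappa)$. Put $h=\lceil(\sigma^2T+m\omega^2)^{1/2}\rceil$ and $t_0=mh(H+1)+H$. If $t_0>T$, use $v\equiv0$.

Otherwise, for each $i\le m$, apply $h$ times a pulse $v=e_i$ followed by $H$ zeros. For $0\le k\le H$, the $i$th column of $\hG_k$ is the average output $k$ steps after these pulses. Then apply $H$ more zeros, which brings us to time $t_0$.

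Let $b_1=b_1(\kappa)$ bound both $\sum_k\|S_k\|$ and $\sup_t\|(\cG^\top d)_t\|$. Let $g_t$ be the projection of $\sum_{k=0}^H\hG_k^\top d_{t+k}$ onto the ball of radius $b_1$. Define
\[
\phi_t=[g_{t-H};\dots;g_{t+H}],\qquad \Lambda_t=\gamma I+\sum_{s=t_0}^t\phi_s\phi_s^\top,\qquad\gamma=2H(2H+1)b_1^2 .
\]
The policy lies in the convex set $\cF$ of matrices $[F^{(-H)}\cdots F^{(H)}]$ with $m\times m$ blocks and $\sum_k\|F^{(k)}\|\le b_1$. Set $F_t=0$ for $t\le t_0$ and $\eta=4/\mu$. For $t\ge t_0$, use
\begin{equation}\label{eq:tv}
v_t=F_{t-2H}\phi_t,\qquad \psi_t=\sum_{k=0}^H\hG_k^\top(y_{t+k}-d_{t+k}),\qquad F_{t+1}=\Pi_t\big(F_t-\eta\psi_t\phi_t^\top\Lambda_t^{-1}\big).
\end{equation}
Here $\Pi_t$ projects onto $\cF$ in the norm $\|F\|_{\Lambda_t}=\|F\Lambda_t^{1/2}\|_F$. The delay makes the law causal, and it needs $2H$ steps of preview.

\begin{theorem}\label{thm:tv}
Under Assumption \ref{ass}, for every reference, this controller satisfies $\Reg_T\le C\Psi_m\log^C(enT)$.
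\end{theorem}

The proof is given in the Appendix.

\section{Fundamental limits}
In this section, we show that the rates above cannot be improved and that identification is slower. All examples have $A=0$, $K=0$, $Q=I$, $R=I$ and $W=\sigma^2I$. Then $u_t=v_t$, and the best feedforward is the optimal LQT policy. With $u_t^*=(I+B^\top B)^{-1}B^\top r_{t+1}$, completing the square gives
\begin{equation}\label{eq:static}
\cE(l)\ge\|l-l^*\|^2,\qquad \Reg_T\ge\sum_{t<T}\bE\|u_t-u_t^*\|^2 .
\end{equation}
Any internal randomness of a method is counted as part of its data.

We use the following facts from \cite{davidson}. A standard Gaussian $a\times a'$ matrix with $a\ge a'$ has expected norm at most $\sqrt a+\sqrt{a'}$. Each of its extreme singular values passes the corresponding bound $\sqrt a\pm(\sqrt{a'}+x)$ with probability at most $e^{-x^2/2}$.

\subsection{An information bound for adaptive inputs}
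For $p\le k$, let $\varphi$ be the density on $\bR^{k\times p}$ with independent $\cN(0,1/(256k))$ entries. Define the prior
\[
\pi(\theta)\propto\varphi(\theta)\chi(\theta)^2,\qquad\chi(\theta)=\min\{1,(2-4\|\theta\|)_+\}.
\]
It is supported on $\|\theta\|\le1/2$. Its normalizing constant is at least $1/2$, because $\bE_\varphi\|\theta\|\le1/8$. Let $\nabla_i$ denote the gradient in the $i$th column $\theta_i$. Since $\chi$ is $4$-Lipschitz,
\[
\bE_\pi\|\nabla_i\log\pi\|^2\le2\,\bE_\varphi\|\chi\nabla_i\log\varphi+2\nabla_i\chi\|^2\le Ck^2 .
\]
Suppose that the data have a smooth positive likelihood $f_\theta$. Let $\hat\theta_i$ be a bounded estimator and $\cA$ an event determined by the data. Integration by parts in $\theta_i$ gives $\bE[\one_\cA(\hat\theta_i-\theta_i)^\top\nabla_i\log(\pi f_\theta)]=k\bP(\cA)$. By Cauchy--Schwarz, we obtain a localized van Trees inequality \cite{gill}:
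\begin{equation}\label{eq:vt}
\bE\|\hat\theta_i-\theta_i\|^2\ge\frac{c\,k^2\,\bP(\cA)^2}{k^2+\bE[\one_\cA\|\nabla_i\log f_\theta\|^2]} .
\end{equation}

We now hide $\theta$ in the Gram matrix of $B$. Assume $m\le n/2$ and $1\le p\le m/2$. Put $k=m-p$, $n'=n-p$, and
\[
E=[I_p\ \ 0],\qquad D_\theta=[-\theta\ \ I_k],\qquad \Gamma_\theta=12(E^\top E+D_\theta^\top D_\theta)-I_m-E^\top E .
\]
The singular values of $[E;D_\theta]$ lie in $[1/2,3/2]$, so $I\preceq\Gamma_\theta\preceq26I$. Draw $\theta\sim\pi$. Then let $B=[E;B_2]$, where the $n'$ rows of $B_2$ are independent $\cN(0,\Gamma_\theta/n')$. The event $\cB=\{\|B\|\le20\}$, on which Assumption \ref{ass} holds, has probability at least $1-e^{-n/4}$.

For $i\le p$, the optimal input for the reference value $e_i$ is $u_B^i=(I+B^\top B)^{-1}e_i$. It is close to $u_\theta^i=[e_i;\theta_i]/12$. Indeed, $D_\theta u_\theta^i=0$, so $u_B^i-u_\theta^i=(I+B^\top B)^{-1}(\Gamma_\theta-B_2^\top B_2)u_\theta^i$. Given $\theta$, the vector $(\Gamma_\theta-B_2^\top B_2)u_\theta^i$ averages $n'$ independent centered terms of second moment at most $Cm$. Hence
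\begin{equation}\label{eq:close}
\bE\|u_B^i-u_\theta^i\|^2\le Cm/n .
\end{equation}

\begin{lemma}[Information bound]\label{lem:info}
Consider any causal input law, a time $t$, an index $i\le p$, and $a,\bar a>0$. Define
\[
\cA_t=\Big\{\sum_{s<t}u_{s,i}^2\le a,\ \sum_{s<t}\|u_s\|^2\le\bar a\Big\},\qquad X=\sum_{s<t}\one_{\cA_{s+1}}\|D_\theta u_s\|^2\le2\bar a .
\]
Every $\hat u$ computed from the data up to time $t$ satisfies
\[
\bE\min\{1,\|\hat u-u_\theta^i\|^2\}\ge c\,\bP(\cA_t)^2\min\Big\{1,\frac{m^2\omega^2}{a(\bE X+\bar ae^{-n})}\Big\}.
\]
\end{lemma}

The information is thus bounded by a product of two energies. One is spent in input channel $i$. The other is spent outside the span of the nearly optimal inputs $u_\theta^1,\dots,u_\theta^p$, and is paid for in regret.

\subsection{Matching lower bounds}
\begin{theorem}\label{thm:low}
Fix $n,m,\sigma,\kappa$ as in Assumption \ref{ass}, and $T\ge1$. In the worst case over the instances satisfying that assumption:

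(a) every offline experiment has $\bE\,\cE(\hat l)\ge c\Phi_{\rm off}$, and every online experiment has $\bE\,\cE(\hat l)\ge c\Phi_{\rm on}$;

(b) every causal controller has $\Reg_T\ge c\Psi_1$ for setpoints and $\Reg_T\ge c\Psi_m$ for time-varying references, even with unlimited preview.
\end{theorem}

\begin{proof}
Write $\cR$ for the worst-case regret of the controller under consideration.

\emph{Step 1: the terms without $n$.} Let $\delta=e_1$ and $B=\epsilon e_1\theta^\top$, where $0<\epsilon\le1$ and $\theta\sim\pi$ with $(k,p)=(m,1)$. Then $l^*=\epsilon\theta/(1+\epsilon^2\|\theta\|^2)$. Its Jacobian in $\theta$ is symmetric and at least $0.48\epsilon I$ on $\|\theta\|\le1/2$. Choosing the parameter whose $l^*$ is nearest to an estimate $\hat u$ therefore recovers $\theta$ within $5\|\hat u-l^*\|/\epsilon$. The score is $\epsilon\sigma^{-2}\sum_{s<T}u_sw_{s,1}$, so \eqref{eq:vt} gives
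\[
\bE\|\hat u-l^*\|^2\ge\frac{c\,\epsilon^2m^2}{m^2+\epsilon^2\sigma^{-2}\,\bE\sum_{s<T}\|u_s\|^2}.
\]
With $\epsilon=1$, every experiment has worst-case gap at least $c\min\{1,\sigma^2m^2/T\}$.

For regret, take $\epsilon^2=\min\{1,m\sigma/\sqrt T\}$. If $\cR\le T\epsilon^2$, then the expected energy is at most $3T\epsilon^2$ and the denominator is at most $4m^2$. Taking $\hat u=u_t$ and summing over $t$ gives $\cR\ge cT\epsilon^2$. In either case,
\begin{equation}\label{eq:easy}
\cR\ge c\min\{T,m\sigma\sqrt T\}.
\end{equation}

\emph{Step 2: proof of (a).} Let $\beta=\min\{1,\omega^2m^3/T^2\}$ offline and $\beta=\min\{1,\omega^2m^2/T^2\}$ online. Let $C_1\ge2$ be a large constant. If $\beta\le C_1m/n$, then $\beta^2\le C_1\sigma^4m^4/T^2$, and Step 1 suffices.

Otherwise $m\le n/2$, and we use Lemma \ref{lem:info} with $p=1$, $\delta=e_1$, $t=T$ and $\bar a=b^2T$. Online, take $a=\bar a$, so that $\bP(\cA_T)=1$. Offline, some input channel has expected energy at most $\bar a/m$. Relabel it as the first before constructing $B$, and take $a=2\bar a/m$, so that $\bP(\cA_T)\ge1/2$. In both cases $\bE\min\{1,\|\hat l-u_\theta^1\|^2\}\ge c\beta$. By \eqref{eq:static} and \eqref{eq:close},
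\[
\bE[\one_\cB\,\cE(\hat l)]\ge c\beta/2-Cm/n-e^{-n/4}\ge c\beta/4
\]
if $C_1$ is large enough. Together with Step 1, this proves (a).

\emph{Step 3: reduction for (b).} Take $p=1$ for setpoints and $p=\lfloor m/2\rfloor$ otherwise, noting that $\Psi_{\lfloor m/2\rfloor}\ge c\Psi_m$. If $T<p$, then $\Psi_1=T$ and the setpoint bound suffices. So assume $T\ge p$. Put
\[
\tau=m\omega\sqrt p,\qquad S=\tau\sqrt{\lambda_p},\qquad M=\min\{T,S\}.
\]
By \eqref{eq:easy}, it remains to prove $\cR\ge cM$, and we may assume $M>m\sigma\sqrt T$.

Then $T<\sigma^2pn\lambda_p$, so $e^{\lambda_p}=e+T/\tau\le e+\lambda_p\sqrt{n/p}$. This implies $\lambda_p\le8n/p$. Let $C_2\ge2$ be a large constant. If $M\le C_2Tm/n$, then
\[
M^2\le C_2TmS/n=C_2m^2\sigma^2T\sqrt{p\lambda_p/n}\le3C_2m^2\sigma^2T,
\]
and \eqref{eq:easy} again suffices. We may thus assume $M>C_2Tm/n$, which implies $m\le n/2$.

\emph{Step 4: proof of (b).} Use the random plant $B=[E;B_2]$ and the reference $r_{t+1}=e_{i(t)}$, where $i(t)=1+(t\bmod p)$. Let $\epsilon_t=u_t-u_\theta^{i(t)}$. By \eqref{eq:static} and \eqref{eq:close},
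\begin{equation}\label{eq:rbar}
\bar\cR:=\bE\Big[\one_\cB\sum_{t<T}\|\epsilon_t\|^2\Big]+Te^{-n/4}\le2\cR+CTm/n .
\end{equation}
We show that $\bar\cR\ge cM$, and may assume $\bar\cR\le M$. Call $i\le p$ \emph{good} if $\bE[\one_\cB\sum_{t<T}\epsilon_{t,i}^2]\le2\bar\cR/p$. At least half of the indices are good. If $t<T$ and $i=i(t)$ is good, then
\[
\bE\Big[\one_\cB\sum_{s<t}u_{s,i}^2\Big]\le\frac{t+4S}p,\qquad \bE\Big[\one_\cB\sum_{s<t}\|u_s\|^2\Big]\le3T .
\]
Take $a=8(t+4S)/p$ and $\bar a=24T$. Markov's inequality and $n\ge4$ give $\bP(\cA_t)\ge3/4-e^{-1}$. Since $D_\theta u_s=D_\theta\epsilon_s$, splitting on $\cB$ gives $\bE X+\bar ae^{-n}\le C\bar\cR\le CS$. Lemma \ref{lem:info} with $\hat u=u_t$, together with $\tau\le S$, now yields
\[
\bE\min\{1,\|\epsilon_t\|^2\}\ge\frac{c\,\tau^2}{(t+S)S}.
\]
Sum this over the good times in the $\lfloor T/p\rfloor\ge T/(2p)$ complete periods. As $p\le S$, we get
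\[
\bar\cR\ge c\,\frac{\tau^2}{S}\log\Big(1+\frac TS\Big).
\]
If $T\le\tau$, then $\lambda_p\le2$ and the right side is at least $cT$. If $T>\tau$, then $\log(1+T/S)\ge c\lambda_p$ and the right side is at least $cS$. Hence $\bar\cR\ge cM$, with $c$ independent of $C_2$. For large $C_2$, \eqref{eq:rbar} gives $\cR\ge cM$.
\end{proof}

\subsection{Comparison with the indirect approach}
DeePO needs $T\ge n+m$ for its parameterization to exist. The next result shows that the linear dependence on $n$ is not caused by this rank condition alone.

\begin{theorem}\label{thm:id}
Let $n,m,\sigma,\kappa$ be as in Assumption \ref{ass}, and let $A=0$, $K=0$, $Q=I$, $R=I$, $W=\sigma^2I$ and $\delta=e_1$ all be known.

(a) Suppose $n\ge4m$. Consider any offline experiment with $\Lambda=\sum_tu_tu_t^\top\succ0$ almost surely. Let $\widehat B$ be the least-squares estimate and $\hat l=(I+\widehat B^\top\widehat B)^{-1}\widehat B^\top\delta$. For some $B$ with $\|B\|=1$,
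\[
\bE\,\cE(\hat l)\ge c\min\{1,(\sigma^2nm/T)^2\}.
\]

(b) Suppose $T\le\sigma^2(n-1)/(4b^2)$. For every online experiment and every estimator $\hat x$, some $B$ with $\|B\|=\sqrt2$ gives $\bE\|\hat x-x^*\|^2\ge1/36$.
\end{theorem}

\begin{proof}
(a) Choose $i$ with $\bE\Lambda_{ii}\le b^2T/m$ and let $B=e_1e_i^\top$, so that $l^*=e_i/2$. The last $n-1$ rows of $\widehat B$ equal $\sigma Z\Lambda^{-1/2}$, where $Z$ is standard Gaussian and independent of the inputs. With $\xi=e_1^\top\widehat B\hat l$, the equation defining $\hat l$ gives
\[
\|\hat l\|^2+\sigma^2\|Z\Lambda^{-1/2}\hat l\|^2=\xi(1-\xi)\le1/4 .
\]
With probability at least $c$, both $Z^\top Z\succeq(n/25)I$ and $\Lambda_{ii}\le2b^2T/m$ hold. On this event, Cauchy--Schwarz gives
\[
\|\hat l-l^*\|\ge\tfrac12-\|\hat l\|\ge\tfrac14-\|\hat l\|^2\ge\frac{\sigma^2n}{25}\,\hat l^\top\Lambda^{-1}\hat l\ge\frac{\sigma^2n\,\hat l_i^2}{25\Lambda_{ii}} .
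\]
Either $\|\hat l-l^*\|\ge1/4$ or $\hat l_i\ge1/4$, and the claim follows from \eqref{eq:static}.

(b) Let $z$ be uniform on $\{0\}\times\{\pm(n-1)^{-1/2}\}^{n-1}$ and $B=(e_1+z)e_1^\top$. Then $x^*=(e_1+z)/3$. Flipping one sign changes the law of the data by a Kullback--Leibler divergence of at most $2b^2T/(\sigma^2(n-1))\le1/2$. By Pinsker's inequality, each sign is misjudged with probability at least $1/4$. Each such error adds at least $1/(9(n-1))$ to $\|\hat x-x^*\|^2$.
\end{proof}

For a small target gap $\varepsilon$, the worst-case sample sizes therefore compare as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Best online method & $\Theta\big(\sigma^2m^2/\varepsilon+\sigma^2m\sqrt{n/\varepsilon}\big)$\\
Best offline method & $\Theta\big(\sigma^2m^2/\varepsilon+\sigma^2m^{3/2}\sqrt{n/\varepsilon}\big)$\\
Offline least squares with known $A$, $n\ge4m$ & $\Omega\big(\sigma^2mn/\sqrt\varepsilon\big)$\\
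DeePO & at least $n+m$\\
\hline
\end{tabular}
\end{center}
This is consistent with the large-sample optimality of certainty equivalence \cite{wagenmaker}, because the bound in Theorem \ref{thm:id}(a) falls below $\sigma^2m^2/T$ once $T\gg\sigma^2n^2$.

\section{Conclusion}
We determined the minimax rates for learning the LQT feedforward around a given stabilizing gain. They are exact up to constants for setpoints, and up to logarithmic factors for time-varying references. For fixed $m$ and $\sigma$, a direct method reaches the optimal operating point from order $\sqrt n$ samples, while locating that point takes order $n$.

The algorithms do not improve the feedback gain, so a regulation loss of at most $Cm\sigma^2$ per step remains. The dependence on $\kappa$ was not optimized. It is open to find the exact logarithmic factors for time-varying references, and the sharp rates when gain and feedforward are learned together.

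\appendices
\section{Proofs}
We repeatedly use one consequence of \cite{davidson}. If $Z\in\bR^{a\times a'}$ is centered Gaussian and $\mathrm{vec}\,Z$ has covariance at most $s^2I$, then
\begin{equation}\label{eq:gauss}
\|Z\|_{L^4}^2\le Cs^2(a+a').
\end{equation}
To see this, add an independent Gaussian matrix that raises the covariance to $s^2I$, and apply Jensen's inequality.

\subsection{Proof of Lemma \ref{lem:cost}}
For any stabilizing gain, the range of $G$ is $\{[Q^{1/2}x;R^{1/2}u]:x=Ax+Bu\}$, because $l=u-Kx$ produces the equilibrium $(x,u)$. So the projection $Gl^*$ of $d$ onto this range does not depend on $K$. Let $K^*$ be the LQR gain and $P^*$ the Riccati solution. It follows that $J(K,l)-J^*=\cE(l)+\tr((P_K-P^*)W)$. Completing the square in the Riccati equation gives
\[
P_K-P^*=\sum_{k\ge0}(A_K^\top)^kNA_K^k,\qquad N=(K-K^*)^\top(R+B^\top P^*B)(K-K^*).
\]
The matrix $N$ has rank at most $m$, and $0\preceq N\preceq P_K\preceq CI$. Hence $0\le\tr((P_K-P^*)W)\le Cm\sigma^2$.

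\subsection{Proof of Lemma \ref{lem:dwell}}
Let $z$ be the average of the part of $\zeta_t$ driven by noise from the start of the dwell onward. Its covariance bound follows from the remark after \eqref{eq:io}. The remainder $\epsilon$ involves only lags larger than $N$ in \eqref{eq:io}, so $\|\epsilon\|_{L^4}^2\le C(1+\sigma^2n)\rho^{2N}$. Now use $\rho^N\le1/n$, $\rho^N\le\kappa/N$ and $\sigma^2n\ge1$.

\subsection{Proof of Lemma \ref{lem:inst}}
By Lemma \ref{lem:dwell}, $\hG=G+Z+E$ and $Y=Z'+E'$. The matrices $Z,Z'$ have independent Gaussian columns, and $Z'$ is independent of $\hG$. Bounding spectral norms by Frobenius norms gives $\|E\|_{L^4}^2\le C\sigma^2m/h$ and $\|E'\|_{L^4}^2\le C\sigma^2m/N$.

The first claim follows by applying \eqref{eq:gauss} to the $m\times(m+1)$ matrix $Z^\top[G\ \ d]$. Also by \eqref{eq:gauss}, $\|\hG\|_{L^4}^2\le C(1+\sigma^2n/h)$. Given $\hG$, the matrix $\hG^\top Z'$ is Gaussian, has size at most $m\times m$, and has covariance at most $(C\sigma^2\|\hG\|^2/N)I$. Use \eqref{eq:gauss} for this term and H\"older's inequality for $\hG^\top E'$. This gives $\bE\|\hG^\top Y\|^2\le C(\sigma^2m/N)(1+\sigma^2n/h)$, which is the second claim.

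\subsection{Proof of Lemma \ref{lem:reg}}
Let $G(z)=\sum_kG_kz^{-k}$. The symbol $G(z^{-1})^\top G(z)$ is analytic, with derivative bounded by $C$, on $\rho^{1/2}<|z|<\rho^{-1/2}$. By \eqref{eq:coer}, it is at least $\mu I$ on the unit circle. Its inverse is therefore bounded by $2/\mu$ on an annulus $|\log|z||\le c$. Cauchy's estimate gives the bound on $S_k$. In particular, $v^*$ and $\varrho=\cG v^*-d$ are bounded by $C$, and $\cG^\top\varrho=0$.

Put $\tilde v=v-v^*$. Up to a term that does not depend on the controller, the expected total cost is
\begin{equation}\label{eq:expand}
\bE\sum_{t=0}^T\|(\cG\tilde v)_t\|^2+2\,\bE\sum_{s\le T}c_s^\top\tilde v_s+2\,\bE\sum_{s=0}^T\chi_s^\top v_s,
\end{equation}
where $c_s=\sum_{t=\max(s,0)}^TG_{t-s}^\top\varrho_t$ and $\chi_s=\sum_{t=s}^TG_{t-s}^\top\zeta_t$. We have $\|c_s\|\le C\rho^{|s|}$ for $s<0$. Since $\cG^\top\varrho=0$, we also have $\|c_s\|\le C\rho^{T-s}$ for $0\le s\le T$.

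For deterministic $v$, the last term in \eqref{eq:expand} vanishes. By \eqref{eq:coer} and completion of squares, \eqref{eq:expand} is then at least $-C$.

For the controller in the lemma, the first two terms are at most $C+C\sum_{t=0}^T\bE\|\tilde v_t\|^2$. In the last term, only the part of $\chi_s$ driven by $\{w_j:j<s-a_s\}$ contributes. This part is an $m$-dimensional centered vector with covariance at most $C\sigma^2\rho^{2a_s}I$. Hence $|\bE\chi_s^\top v_s|\le C\sigma\sqrt m\rho^{a_s}$.

\subsection{Proof of Theorem \ref{thm:tv}}
Here $\lesssim$ hides a factor $C\log^C(enT)$. If $t_0>T$, then $\Reg_T\le\kappa(T+1)\lesssim\min\{T,mh\}\le C\Psi_m$. So assume $t_0\le T$, in which case it suffices to prove $\Reg_T\lesssim mh$.

Let the algorithm run forever, so that $\tilde v=v-v^*$ is a two-sided sequence bounded by $C$. Sums over $t$ range over $[t_0,T]$. Put $\varsigma^2=\sigma^2m/h$. Since $\sigma^2m\le\sqrt m\,\omega\le h\le T$, we have $1/(nT)\le\varsigma^2\le1$ and $\sigma^2\le T$. Also $T\varsigma^2\le mh$. Choose $C_0$ so that $\rho^H$ and $\sum_{|k|>H}\|S_k\|$ are at most $(nT)^{-4}$.

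\emph{Step 1: estimation errors.} For $k\le H$, the error $\hG_k-G_k$ is the sum of a centered Gaussian matrix of covariance at most $(C\sigma^2/h)I$ and a bias of norm at most $C\sqrt m\rho^H$. By \eqref{eq:gauss}, for any fixed $M$ with at most $m$ columns,
\begin{equation}\label{eq:pulse}
\|(\hG_k-G_k)^\top M\|_{L^2}\le C\varsigma\|M\|,\qquad\|\hG_k\|_{L^4}^2\le C(1+\sigma^2n/h).
\end{equation}
Thus $\|g_t-(\cG^\top d)_t\|_{L^2}\lesssim\varsigma$. Let $F^*=[S_{-H}\cdots S_H]\in\cF$ and $f_t=F^*\phi_t-v_t^*$. Then $\|f_t\|_{L^2}\lesssim\varsigma$.

For a given $t$, let $\zeta'_{t+k}$ be the part of $\zeta_{t+k}$ driven by $\{w_s:s\ge t-H\}$. It is independent of the pair $((\hG_k)_k,v_t)$. Set $\hG_k=0$ for $k>H$. Then
\begin{equation}\label{eq:psi}
\psi_t=(\cG^\top\cG\tilde v)_t+\xi_t+\iota_t,\qquad \xi_t=\sum_k\hG_k^\top\zeta'_{t+k},
\end{equation}
where $\iota_t=\sum_k(\hG_k-G_k)^\top(\cG v-d)_{t+k}+\sum_k\hG_k^\top(\zeta_{t+k}-\zeta'_{t+k})$. Since $v$ is bounded, the first sum in $\iota_t$ has norm at most
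\[
\sum_k\Big(C\sum_j\|(\hG_k-G_k)^\top G_j\|+\|(\hG_k-G_k)^\top d_{t+k}\|\Big).
\]
The second sum has $L^2$ norm at most $C\sigma n\rho^H$ by H\"older's inequality. So \eqref{eq:pulse} gives $\|\iota_t\|_{L^2}\lesssim\varsigma$.

\emph{Step 2: size of the updates.} Let $\nu_t=\phi_t^\top\Lambda_t^{-1}\phi_t\le1$, which is a function of $(\hG_k)_k$. Since $\nu_t\le\log(\det\Lambda_t/\det\Lambda_{t-1})$, we have $\sum_t\nu_t\le m(2H+1)\log(T+2)\lesssim m$. Given $(\hG_k)_k$, the second moment of $\xi_t$ is at most $C\sigma^2\sum_k\|\hG_k\|_F^2$. By \eqref{eq:pulse} and \eqref{eq:psi}, the sum $\Xi=\sum_t\nu_t\|\psi_t\|^2$ satisfies
\[
\bE\,\Xi\lesssim m\big(1+\sigma^2m+m\omega^2/h\big)+T\varsigma^2\lesssim mh .
\]

\emph{Step 3: descent.} Let $p_t=(F_t-F^*)\phi_t$. Nonexpansiveness of $\Pi_t$ gives
\[
\|F_{t+1}-F^*\|_{\Lambda_t}^2\le\|F_t-F^*\|_{\Lambda_{t-1}}^2+\|p_t\|^2-2\eta\psi_t^\top p_t+\eta^2\nu_t\|\psi_t\|^2 .
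\]
Hence $2\eta\sum_t\psi_t^\top p_t\le\gamma\|F^*\|_F^2+\sum_t\|p_t\|^2+\eta^2\Xi$, where $\gamma\|F^*\|_F^2\lesssim m$.

Write $p_t=o_t+o'_t$ with $o_t=v_t-F^*\phi_t$ and $o_t'=(F_t-F_{t-2H})\phi_t$. We have $\|F_{s+1}-F_s\|_{\Lambda_s}\le\eta\sqrt{\nu_s}\|\psi_s\|$. By the choice of $\gamma$, we also have $\Lambda_t\preceq2\Lambda_s$ for $\max(t_0,t-2H)\le s\le t$. Therefore
\[
\|o_t'\|\le\eta\sqrt{2\nu_t}\sum_{s=\max(t_0,t-2H)}^{t-1}\sqrt{\nu_s}\|\psi_s\| .
\]
It follows that $\sum_t(\|\psi_t\|\|o'_t\|+\|o'_t\|^2)\le CH^2\Xi$. Using $\|p_t\|^2\le2\|o_t\|^2+2\|o_t'\|^2$, we obtain
\begin{equation}\label{eq:desc}
\eta\,\bE\sum_t\psi_t^\top o_t-\bE\sum_t\|o_t\|^2\lesssim mh .
\end{equation}

\emph{Step 4: positivity.} Extend $o$ and $f$ by zero outside $[t_0,T]$. Then $\tilde v-o-f$ is bounded and supported outside $[t_0,T]$. The kernel of $\cG^\top\cG$ decays exponentially, so the image of this sequence has $\ell^2$ norm at most $C$ on $[t_0,T]$. By \eqref{eq:coer},
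\[
\sum_to_t^\top(\cG^\top\cG\tilde v)_t\ge\mu\|o\|_{\ell^2}^2-C\|o\|_{\ell^2}(1+\|f\|_{\ell^2}).
\]
Moreover, $\bE\,\xi_t^\top o_t=0$ by independence. Thus \eqref{eq:psi} gives
\[
\bE\sum_t\psi_t^\top o_t\ge\frac\mu2\bE\|o\|_{\ell^2}^2-C\Big(1+\sum_t\bE\|f_t\|^2+\sum_t\bE\|\iota_t\|^2\Big).
\]
The last bracket is $\lesssim1+T\varsigma^2\lesssim mh$. Since $\eta\mu/2=2$, \eqref{eq:desc} yields $\bE\|o\|_{\ell^2}^2\lesssim mh$. As $t_0\lesssim mh$, we conclude that $\sum_{t=0}^T\bE\|\tilde v_t\|^2\lesssim mh$. Lemma \ref{lem:reg} with $a_t=H$ completes the proof.

\subsection{Proof of Lemma \ref{lem:info}}
Multiply the last $k$ entries of $\hat u$ by $12$ and project onto the ball of radius $1/2$. This estimates $\theta_i$ within $\min\{1,12\|\hat u-u_\theta^i\|\}$. By \eqref{eq:vt} and $k\ge m/2$, it suffices to prove
\begin{equation}\label{eq:goal}
\bE[\one_{\cA_t}\|\nabla_i\log f_\theta\|^2]\le C\,a\,\omega^{-2}(\bE X+\bar ae^{-n}),
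\end{equation}
where $f_\theta$ is the likelihood with $B_2$ integrated out.

Replace $u_s$ by $\one_{\cA_{s+1}}u_s$. This is again a causal law that does not depend on $\theta$, and it leaves the data unchanged on $\cA_t$. It always meets both energy constraints, and its value of $\sum_{s<t}\|D_\theta u_s\|^2$ is $X$. We bound the full second moment of its score for each fixed $\theta$.

\emph{Step 1: the score.} Put $\Sigma_0=\Gamma_\theta/n'$. Given the data up to time $s$, the rows of $B_2$ are independent and Gaussian, with common covariance
\[
\Sigma_s=\Big(\Sigma_0^{-1}+\sigma^{-2}\sum_{j<s}u_ju_j^\top\Big)^{-1}.
\]
Let $\bar B_s$ be the conditional mean of $B_2$, and put $z_s=\Sigma_0^{-1}\Sigma_su_s/(\sigma^2+u_s^\top\Sigma_su_s)^{1/2}$. The Kalman recursion gives
\[
Y:=\bar B_t\Sigma_0^{-1}=\sum_{s<t}\xi_sz_s^\top,\qquad \Omega:=\Sigma_0^{-1}(\Sigma_0-\Sigma_t)\Sigma_0^{-1}=\sum_{s<t}z_sz_s^\top .
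\]
Here the normalized innovation $\xi_s\sim\cN(0,I_{n'})$ is independent of the data up to time $s$. Since $I-(I+N)^{-1}\preceq N$ for $N\succeq0$,
\begin{equation}\label{eq:Omega}
\Omega\preceq\sigma^{-2}\sum_{s<t}u_su_s^\top .
\end{equation}

The derivative of $\log f_\theta$ is the conditional mean of the derivative of the Gaussian log-density of $B_2$. The conditional mean of $B_2^\top B_2$ is $\bar B_t^\top\bar B_t+n'\Sigma_t$. Therefore, for any entry of $\theta$,
\[
\partial\log f_\theta=\tfrac12\tr\big[(\partial\Sigma_0)(Y^\top Y-n'\Omega)\big].
\]
Also $\partial\Sigma_0/\partial\theta_{ji}=-(12/n')(e_ie_j^\top D_\theta+D_\theta^\top e_je_i^\top)$. Define
\[
\alpha_s=e_i^\top z_s,\qquad\beta_s=D_\theta z_s,\qquad U_s=\sum_{j<s}\alpha_j\xi_j,\qquad V_s=\sum_{j<s}\xi_j\beta_j^\top .
\]
Then $\nabla_i\log f_\theta=-(12/n')Z_t$, where $Z_s=V_s^\top U_s-n'\sum_{j<s}\alpha_j\beta_j$.

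\emph{Step 2: its second moment.} The increments
\[
Z_{s+1}-Z_s=\alpha_sV_s^\top\xi_s+\beta_s\,\xi_s^\top U_s+\alpha_s\beta_s(\|\xi_s\|^2-n')
\]
are martingale differences. Hence
\begin{equation}\label{eq:three}
\bE\|Z_t\|^2\le3\,\bE\sum_{s<t}\big(\alpha_s^2\|V_s\|_F^2+\|\beta_s\|^2\|U_s\|^2+2n'\alpha_s^2\|\beta_s\|^2\big).
\end{equation}
By \eqref{eq:Omega}, we have $\sum_s\alpha_s^2\le\alpha:=a/\sigma^2$ and $\sum_s\|\beta_s\|^2\le X/\sigma^2$. Doob's inequality gives $\bE\max_s\|V_s\|_F^2\le4n\bE X/\sigma^2$. So the first and third terms in \eqref{eq:three} contribute at most $C\alpha n\bE X/\sigma^2$.

For a unit vector $z$, the exponential supermartingale inequality gives $\bP(\max_sz^\top U_s\ge x)\le e^{-x^2/(2\alpha)}$. A union bound over a $1/2$-net of the sphere yields $\bP(\max_s\|U_s\|^2\ge8\alpha x)\le5^ne^{-x}$. Integrating, we get $\bE(\max_s\|U_s\|^2-24\alpha n)_+\le8\alpha e^{-n}$. Since $X\le2\bar a$, the second term in \eqref{eq:three} contributes at most $C\alpha(n\bE X+\bar ae^{-n})/\sigma^2$.

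Multiply these bounds by $(12/n')^2$, use $n'\ge n/2$ and $\omega^2=\sigma^4n$, and average over $\theta$. This proves \eqref{eq:goal}.

\end{document}
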